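# Which Voting Rules Are Private Under Every Prior?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic voting rule can hide a vote behind the observer's uncertainty about the other votes. Liu, Lu, Xia and Zikas showed that this gives distributional differential privacy with exponentially small $\delta$, provided that the observer's prior gives every ballot a probability bounded away from zero. We determine which rules keep this guarantee under *all* i.i.d. priors. A generalized scoring rule does so for every $\epsilon>0$ if and only if it is *self-resolvable*: any tied winner can be made the outright winner by slightly reweighting the ballots already cast. Every other such rule has inverse-polynomial leakage or worse. Plurality, STV and almost all positional scoring rules pass this test. Borda and all Condorcet-consistent rules fail it. Finally, every generalized scoring rule can be repaired without randomness, by an arbitrarily small public head start.

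## 1 INTRODUCTION

Distributional differential privacy (DDP) [Bassily et al., 2013] measures what a published outcome tells an observer about one record when the observer is unsure of the others. Liu et al. [2020] applied it to elections. They proved that if $n$ votes are i.i.d. and each ballot has probability at least $p_{\min}$, then even the histogram of votes is private, with $\delta=\exp(-\Omega(np_{\min}\epsilon^2))$ for small fixed $\epsilon$. Every anonymous voting rule inherits this bound.

However, $p_{\min}$ describes the observer, whom the designer of an election does not get to choose. Suppose the observer knows that the electorate is polarized: nearly everyone votes $abc$ (meaning $a\succ b\succ c$) or $cba$, with equal probability. If the compromise candidate $b$ wins the Borda count, an unusual ballot has probably been cast. The bound above says nothing in this situation. The histogram itself cannot be protected, since it displays the unusual ballot. For the winner, the answer may depend on the rule.

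> *Which voting rules have negligible privacy leakage whatever the observer's prior is?*

### 1.1 OUR CONTRIBUTIONS

Let $\delta_\epsilon(n)$ be the least $\delta$ for which announcing the winner is $(\epsilon,\delta)$-DDP under all i.i.d. priors simultaneously. We study generalized scoring rules (GSRs), with ties broken in favor of an outcome that wins at nearby profiles.

**Main Message 1: One axiom about ties decides the question.**

**Theorem 3 (Dichotomy, Informal).** *If a GSR is self-resolvable, then $\delta_\epsilon(n)=\exp(-\Omega(n))$ for every $\epsilon>0$. Otherwise $\delta_\epsilon(n)\ge n^{-O(1)}$ for all sufficiently small $\epsilon$.*

Thus no intermediate behavior is possible: if $\delta_\epsilon(n)$ decays faster than every polynomial for every $\epsilon>0$, then it decays exponentially.

**Main Message 2: Familiar rules fall on both sides.**

| Rule ($m\ge3$ candidates) | $\delta_\epsilon(n)$ |
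|---|---|
| Plurality, STV, almost every positional scoring rule | $\exp(-\Theta(\epsilon^2n))$ |
| Borda, Copeland | $\Theta(n^{-1/2})$ for odd $n$ |
| Every Condorcet-consistent rule | $\Omega(n^{-1/2})$ for odd $n$ |
| $k$-approval for $2\le k<m$, including veto | $1-o(1)$ |
| Maximin, ranked pairs, Schulze, Kemeny, for $m\ge4$ | $1-o(1)$ |

*Table 1: Leakage over all priors for small fixed $\epsilon>0$. The last four rows hold for every fixed $\epsilon$.*

With three candidates, exactly two positional scoring rules fail: Borda and veto.

**Main Message 3: Every failure has a deterministic repair.**

**Theorem 2 (Head Starts, Informal).** *Before applying a GSR, add a public fractional profile $n\gamma$ to the votes. For almost every positive vector $\gamma$, however small, the resulting rule has $\delta_\epsilon(n)\le Ce^{-c\epsilon^2n}$ for $0<\epsilon\le1$.*

### 1.2 RELATED WORK

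The closest work is Liu et al. [2020]. Besides the histogram bound, they prove a dichotomy at $\epsilon=0$ for finite sets of full-support priors, and they leave general $(\epsilon,\delta)$ as a future direction. Strict positivity is also assumed in the exponential bounds for smoothed differential privacy [Liu et al., 2021], and in the analyses of manipulation and ties by Mossel et al. [2013] and Xia [2021].

Carroll [2013] takes the worst case over all i.i.d. beliefs in order to measure incentives to manipulate. Our elementary example for $k$-approval is in the spirit of that work, and we do not claim it as new. Randomized private rules, including their conflict with the Condorcet criterion and the margins they need, are studied by Li et al. [2022] and Hillebrand et al. [2026].

Self-resolvability is a variant of Tideman's [1987] resolvability, which permits an arbitrary new ballot to break a tie. Defining tied winners by perturbation follows Freeman et al. [2015].

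### 1.3 DISCUSSIONS

**Conceptual contributions.** For $\epsilon>0$, privacy is not governed by the probability of a tie. Plurality can tie with probability of order $n^{-1/2}$, yet its leakage is exponentially small. What matters is whether near-ties account for a substantial share of the elections that a given candidate wins.

**Technical contributions.** We charge each near-tie to secure victories of the same candidate. In the simplest case these lie along a line, which adapts the trails of Liu et al. [2020]. In general, ballot counts occur on many scales, and rare ballots may be far from their expected counts. We then move the rare counts to their most likely values and use the gain in probability to pay for the move.

**Generality of our setting.** We need neither monotonicity nor neutrality. The rule and the ballot set are fixed, and constants may depend on them. Votes are i.i.d. under the prior.

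## 2 PRELIMINARIES

Let $\mathcal U$ be a set of $\ell$ ballots, and let there be $m$ possible outcomes. A *fractional profile* is a nonzero vector in $O=\mathbb R_{\ge0}^{\mathcal U}$. We write $|v|$ for the $\ell_1$ norm, $\mathbf 1_u$ for the unit vector of ballot $u$, and $\mathbb R^S$ for the vectors supported in $S\subseteq\mathcal U$. The histogram of a profile $\vec X$ is $\mathbf{Hist}(\vec X)$.

We use the hyperplane description of GSRs [Xia and Conitzer, 2008; Mossel et al., 2013]. Let $H$ be a finite set of nonzero linear forms on $\mathbb R^{\mathcal U}$, including all coordinates. A *cell* is a nonempty set consisting of all fractional profiles with a given sign pattern under $H$. A *chamber* is a cell on which no form vanishes.

**Definition 1 (GSR).** Label each chamber with an outcome, and let $W(v)$ be the set of labels of chambers whose closure contains $v$. A *GSR* is a rule $\mathbf M$ such that, for some such labeling, $\mathbf M(\vec X)\in W(\mathbf{Hist}(\vec X))$ for all profiles. Outcome $a$ *wins outright* at $v$ if $W(v)=\{a\}$.

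The choice within $W$ is arbitrary. The original definition also allows a tie to produce an outcome that wins nowhere nearby, which we exclude.

The closure of a cell is obtained by making its strict inequalities weak. Hence $W$ is constant on each cell $Q$, and for $v\in O$:

$$\text{if every } g\in\pm H \text{ that is positive on } Q \text{ is positive at } v,\text{ then } W(v)\subseteq W(Q).\tag{1}$$

We also use Hoffman's [1952] bound. For a fixed feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant times that point's largest violation.

## 3 DISTRIBUTIONAL DIFFERENTIAL PRIVACY UNDER EVERY PRIOR

**Definition 2.** For $n$ votes drawn i.i.d. from $\pi$, let

$$\delta_\epsilon(n)=\sup_{\pi,i,x,x',\mathcal S}\Big[\Pr(\mathbf M(\vec X)\in\mathcal S\mid X_i=x)-e^\epsilon\Pr(\mathbf M(\vec X)\in\mathcal S\mid X_i=x')\Big],$$

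where $\pi$ ranges over all full-support distributions on $\mathcal U$ and $\mathcal S$ over sets of outcomes.

This is the DDP of Liu et al. [2020] with their set of priors $\Delta$ taken as large as possible. By continuity we may also allow priors without full support, reading the conditioning as fixing voter $i$'s ballot.

**Definition 3 (Self-resolvability).** A GSR is *self-resolvable* if for every fractional profile $z$ and every $a\in W(z)$, there are fractional profiles arbitrarily close to $z$, with the same support as $z$, at which $a$ wins outright.

**Example 1.** Under Borda, all three candidates tie at $z=\mathbf 1_{abc}+\mathbf 1_{cba}$. For any reweighting of these two ballots, the score of $b$ is the average of the other two scores. So Borda is not self-resolvable.

We need one tool for upper bounds and one for lower bounds. Let $p$ be the multinomial law of the histogram of the other $n-1$ votes, and let $\mu=(n-1)\pi$ be its mean. A histogram $t$ of $n-1$ votes is

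- *safe* for $a$ if $a$ wins outright at $t+\mathbf 1_x$ for every $x$;
- *critical* for $a$ if it is not safe for $a$, but $a\in W(t+\mathbf 1_x)$ for some $x$.

**Lemma 1.** *Suppose that for every full-support $\pi$ and every $a$,*

$$p\{t\text{ critical for }a:\ |t-\mu|\le\eta n\}\le\epsilon\cdot p\{t\text{ safe for }a\}.$$

*Then $\delta_\epsilon(n)\le2m\ell\exp(-2\eta^2n/\ell^2)$.*

*Proof.* Whatever voter $i$ does, the probability that $a$ wins lies between $p(\text{safe})$ and $p(\text{safe})+p(\text{critical})$. Hoeffding's inequality gives $p\{|t-\mu|>\eta n\}\le2\ell\exp(-2\eta^2n/\ell^2)$. Use $1+\epsilon\le e^\epsilon$ and sum over $a\in\mathcal S$. ∎

The next lemma is group privacy in the form of the Margulis–Russo formula.

**Lemma 2.** *Let $f(\pi)=\Pr_\pi(\mathbf M(\vec X)=a)$ and $\kappa=e^\epsilon-1>0$. If $\pi$ and $\pi'$ have total variation distance at most $\lambda/n$, then*

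$$f(\pi')\le e^{\kappa\lambda}\big(f(\pi)+\delta_\epsilon(n)/\kappa\big).$$

*Proof.* Move linearly from $\pi$ to $\pi'$ in unit time. Let $f_{i,u}$ be the current probability that $a$ wins given $X_i=u$. The derivative of $f$ is

$$\sum_{i,u}(\pi'_u-\pi_u)f_{i,u}\le\frac\lambda n\sum_i\Big(\max_uf_{i,u}-\min_uf_{i,u}\Big)\le\lambda\big(\kappa f+\delta_\epsilon(n)\big),$$

by Definition 2 and $\min_uf_{i,u}\le f$. Integrate. ∎

## 4 PRIVACY UNDER EVERY PRIOR: THE STRONGLY SELF-RESOLVABLE CASE

We begin with a stronger property, which gives the optimal dependence on $\epsilon$.

**Definition 4.** A GSR is *strongly self-resolvable* if the following holds for every chamber $P$, with label $a$, and every nonzero $z\in\overline P$. There are a finite set $G$ of linear forms, nonnegative on $P$, and a vector $y\in\mathbb R^{\operatorname{supp}z}$ such that

1. $g(y)>0$ for all $g\in G$;
2. in some neighborhood of $z$ in $O$, outcome $a$ wins outright wherever all $g\in G$ are positive.

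The points $z+\tau y$ for small $\tau>0$ show that such a rule is self-resolvable.

**Theorem 1.** *For a strongly self-resolvable GSR, there are $c,C>0$ such that*

$$\delta_\epsilon(n)\le Ce^{-c\epsilon^2n}\qquad\text{for all }n\text{ and }0<\epsilon\le1.$$

*For every GSR with at least two chamber labels, there are $c,C>0$ such that $\delta_\epsilon(n)\ge c\epsilon e^{-C\epsilon^2n}$ whenever $C/\sqrt n\le\epsilon\le c$.*

### 4.1 OUR TOOL: TRAILS OF SAFE HISTOGRAMS

*Proof of Theorem 1.* **Upper bound.** We may assume that $\epsilon^2n$ exceeds a large constant.

Take $P,z,G,y$ as in Definition 4, with $|z|=1$. After shrinking the neighborhood, discard the forms that are positive at $z$. The remaining forms vanish at $z$, so we may subtract a multiple of $z$ from $y$ to make its coordinates sum to zero. Rational approximation and scaling then give an integer vector $\xi\in\mathbb R^{\operatorname{supp}z}$ with coordinate sum zero and

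$$g(\xi)>2\max_u|g(\mathbf 1_u)|\qquad(g\in G).$$

If $t+\mathbf 1_x\in\overline P$, then every $g\in G$ is positive at $t+j\xi+\mathbf 1_{x'}$, for all $j\ge1$ and all $x'$.

Around each $z$, choose a ball whose double lies in the neighborhood and keeps the coordinates in $\operatorname{supp}z$ bounded away from zero. Finitely many of these balls cover each compact set $\{z\in\overline P:|z|=1\}$. We obtain a finite set $\Xi$ of integer vectors and $\rho>0$ with the following property. For large $n$, every $t$ critical for $a$ has a direction $\xi\in\Xi$ such that

$$t_u\ge\rho n\ \text{ for }u\in\operatorname{supp}\xi,\qquad t+j\xi\text{ is safe for }a\ \text{ when }1\le j\le\rho n.$$

Put $J=\lceil2|\Xi|/\epsilon\rceil$, which is at most $\rho n$, and call $\{t+j\xi:1\le j\le J\}$ the *trail* of $t$. Trails with the same direction are disjoint. Otherwise one critical starting point would lie on the other's trail and hence be safe.

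Suppose $|t-\mu|\le c_1\epsilon n$. Each point of the trail is reached by $O(J)$ transfers of one vote within $\operatorname{supp}\xi$. Each transfer multiplies the probability by

$$\frac{p(s+\mathbf 1_u-\mathbf 1_{u'})}{p(s)}=\frac{\mu_u}{s_u+1}\cdot\frac{s_{u'}}{\mu_{u'}},\tag{2}$$

which here is $1+O(c_1\epsilon+J/n)$. So $\ln p$ changes by $O(c_1+1/(\epsilon^2n))$ along the trail. For small $c_1$, every point of the trail therefore has probability at least $p(t)/2$. Summing over trails gives

$$p\{t\text{ critical}:|t-\mu|\le c_1\epsilon n\}\le\frac{2|\Xi|}J\,p(\text{safe})\le\epsilon\,p(\text{safe}).$$

Apply Lemma 1.

**Lower bound.** Join two priors in differently labeled chambers by a segment, and let $w$ be a point where the label changes. For a zero-sum vector $y$ with $|y|=1$ and all small $\tau>0$, the priors $w\pm\tau y$ lie in chambers labeled $a$ and $b\ne a$, respectively. Every form in $H$ has absolute value $\Omega(\tau)$ at these priors. By Hoeffding's inequality,

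$$f(w+\tau y)\ge1-C_0e^{-c_0\tau^2n},\qquad f(w-\tau y)\le C_0e^{-c_0\tau^2n}.$$

Take $\tau=K\epsilon$ with $K=3/c_0$. Since $\epsilon\le\kappa\le2\epsilon$, Lemma 2 gives

$$1-2C_0e^{-K\epsilon^2n}\le e^{2K\epsilon^2n}\delta_\epsilon(n)/\epsilon.$$

The left side is at least $1/2$ when $\epsilon^2n$ is large. ∎

### 4.2 AN APPLICATION: REPAIRING ANY RULE

**Theorem 2.** *Let $\mathbf M$ be any GSR. For every $\gamma\in\mathbb R_{>0}^{\mathcal U}$ outside a finite union of proper affine subspaces, any rule satisfying*

$$\mathbf M_\gamma(\vec X)\in W(\mathbf{Hist}(\vec X)+n\gamma)$$

*is a strongly self-resolvable GSR.*

*Proof.* This is a general-position argument. Let $Z_S$ be the space of zero-sum vectors in $\mathbb R^S$. Consider all triples $(\Lambda,S,u)$ where $\Lambda$ is an intersection of kernels of forms in $H$, $u\in S$, and $\Lambda+Z_S\ne\mathbb R^{\mathcal U}$. Require $\gamma\notin\Lambda+Z_S-\mathbf 1_u$ for each of them.

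Define the invertible linear map $Av=v+(\sum_uv_u)\gamma$. Let $H'$ consist of the coordinates and the forms $h\circ A$ for $h\in H$. Each chamber of $H'$ is mapped by $A$ into a chamber of $H$, whose label we give it.

Fix $z\in O$ with $|z|=1$ and support $S$. Let $\Lambda$ be the common kernel of the forms in $H$ that vanish at $Az$. Since $z+\gamma\in\Lambda$, we have $\gamma\in\Lambda+Z_S-\mathbf 1_u$ for $u\in S$. Therefore $\Lambda+Z_S=\mathbb R^{\mathcal U}$.

Let $P$ be any chamber of $H$ with $Az\in\overline P$. Choose $q\in P$ and $y\in Z_S$ with $q-y\in\Lambda$. Set

$$G=\{g\circ A:\ g\in\pm H,\ g>0\text{ on }P,\ g(Az)=0\}.$$

These forms are nonnegative on $A^{-1}P$, and $g(Ay)=g(y)=g(q)>0$. If $v$ is near $z$ and all forms in $G$ are positive at $v$, then $Av\in P$, so the label of $P$ wins outright at $v$ under $H'$. This verifies Definition 4.

Taking $v=z+\tau y$ with $\tau\downarrow0$ also shows that every outcome in $W(Az)$ is a tied winner at $z$ under $H'$. So $\mathbf M_\gamma$ satisfies Definition 1. ∎

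The repair affects only elections that votes of total weight $|\gamma|n$ could tie or overturn. It generally sacrifices neutrality, and the constants in Theorem 1 depend on $\gamma$.

## 5 PRIVACY UNDER EVERY PRIOR: GENERAL CASE

**Theorem 3 (Dichotomy).** *Let $\mathbf M$ be a GSR.*

**(a)** *If $\mathbf M$ is self-resolvable, then for every $\epsilon>0$ there is $c_\epsilon>0$ such that $\delta_\epsilon(n)\le e^{-c_\epsilon n}$ for all large $n$.*

**(b)** *Otherwise there is $\epsilon_0>0$ such that $\delta_\epsilon(n)=\Omega(n^{-(\ell-2)/2})$ for all $0\le\epsilon\le\epsilon_0$.*

**Example 2.** Take three ballots. Apart from ties, elect $a$ if $|t_1-t_2|<t_3$ or $t_1-t_2>2t_3$, and elect $b$ otherwise. This rule is self-resolvable but not strongly so. Near $(1,1,0)$, a trail that starts in the first region and increases $t_1-t_2$ must cross a region where $b$ wins. The next lemma allows a trail to begin with a jump.

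### 5.1 SELF-RESOLVABLE RULES

**Lemma 3 (Trails with a jump).** *Let $\mathbf M$ be self-resolvable, and fix an outcome $a$ and $L>0$. There is $\eta>0$ such that the following holds for all large $n$, uniformly over full-support priors. For every critical $t$ with $|t-\mu|\le\eta n$, there are integers $R,J\ge1$ and integer vectors $r,\xi$ with $|r|,|\xi|\le R$ such that*

1. *$t+r+j\xi$ is safe for $0\le j<J$;*
2. *$t+j\xi$ is not critical for $R\le j<J$;*
3. *$\sum_{j=0}^{J-1}p(t+r+j\xi)\ge LR^{2\ell+3}p(t)$.*

*Proof.* If not, there is a sequence of counterexamples $(n,\pi,t)$ with $n\to\infty$ and $|t-\mu|=o(n)$. All asymptotic notation refers to this sequence. We pass to subsequences freely, so that the quantities and ratios considered below have limits in $[0,\infty]$.

**Step 1: separating the scales.** Call a ballot $u$ *flat* if $t_u\to\infty$ and $t_u/\mu_u\to1$. Define

$$B=1+\sum_{u\text{ not flat}}(t_u+\mu_u),\qquad S=\{u:t_u/B\to\infty\}.$$

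Since $|t-\mu|=o(n)$, any ballot with $t_u+\mu_u=\Omega(n)$ is flat. Hence $B=o(n)$ and $S$ is nonempty. All ballots in $S$ are flat, and $t_u=O(B)$ for $u\notin S$.

**Step 2: finding safe histograms.** As $t$ is critical, we may assume that $t+\mathbf 1_x\in\overline P$ for a fixed ballot $x$ and a fixed chamber $P$ labeled $a$. Hoffman's bound gives $z\in\overline P\cap\mathbb R^S$ with $|z-t|=O(B)$. Eventually the support of $z$ is exactly $S$.

By self-resolvability, $z$ lies in the closure of a cell $Q$ with support $S$ and $W(Q)=\{a\}$. We may assume that $Q$ is fixed and that $z/|z|\to z^*\in\overline Q$. Let $G$ be the set of forms in $\pm H$ that are positive on $Q$.

Choose $q\in Q$ with $|q|=1$. The vector $q-z^*$ lies in $\mathbb R^S$, has coordinate sum zero, and is positive under each $g\in G$ with $g(z^*)=0$. Fix an integer vector $\xi$ with these three properties.

*Claim.* For every constant $C_1$ there is a constant $C_2$ with the following property. If $t'$ is a histogram of $n-1$ votes with $|t'-t|\le C_1B$, and $j$ is an integer with $C_2B\le j=O(B)$, then $t'+j\xi$ is eventually safe.

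Indeed, $t'+j\xi$ is nonnegative because $t_u/B\to\infty$ on $S$. Let $v=t'+j\xi+\mathbf 1_{x'}$ and $g\in G$.

- If $g(z^*)>0$, then $g(v)=\Omega(n)-O(B)>0$.
- If $g(z^*)=0$, then $g(v)\ge g(z)+jg(\xi)-O(B)$, with an implied constant independent of $j$. Since $g(z)\ge0$, this is positive for large $C_2$.

The claim follows from (1).

**Step 3: the case of bounded $B$.** Apply the claim with $t'=t$. Fix an integer $j_0\ge\max(1,C_2\sup B)$ and put

$$r=j_0\xi,\qquad R=j_0(|\xi|+1),\qquad J=\lceil2LR^{2\ell+3}\rceil.$$

The claim gives properties 1 and 2. Since $\xi$ involves only flat ballots, (2) shows that $p(t+r+j\xi)/p(t)\to1$ for each $j<J$. So property 3 eventually holds too, a contradiction.

**Step 4: the case $B\to\infty$.** Form $t'$ by replacing $t_u$ with $\lfloor\mu_u\rfloor$ for every non-flat $u$, and restoring the total on one coordinate in $S$. Then $|t'-t|=O(B)$. By the claim, $t''=t'+\lceil C_2B\rceil\xi$ is safe, and $|t''-t|=O(B)$.

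On histograms of a fixed size, $p(s)$ is proportional to $\prod_u\varphi_u(s_u)$, where $\varphi_u(k)=\mu_u^k/k!$. We have $\varphi_u(k+1)/\varphi_u(k)=\mu_u/(k+1)$, so $\varphi_u$ is unimodal with maximum at $\lfloor\mu_u\rfloor$. We compare $t''$ with $t$ one coordinate at a time.

- A coordinate in $S$ moves by $O(B)=o(t_u)$ steps, each changing $\ln\varphi_u$ by $o(1)$. The total loss in $\ln p$ is $o(B)$.
- Flat coordinates outside $S$ do not move.
- Non-flat coordinates move to a maximum of $\varphi_u$, so none causes a loss.

Moreover, some non-flat $u$ has $t_u+\mu_u\ge(B-1)/\ell\to\infty$. The limit of $t_u/\mu_u$ differs from $1$, since otherwise $u$ would be flat. Thus $\Omega(B)$ steps lie between $t_u$ and $(t_u+\mu_u)/2$, and each multiplies $\varphi_u$ by at least a constant greater than $1$. Altogether,

$$p(t'')\ge e^{\Omega(B)}p(t).$$

Take $r=t''-t$, $R=|r|+|\xi|+1=O(B)$ and $J=1$. All three properties eventually hold, again a contradiction. ∎

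*Proof of Theorem 3(a).* Apply Lemma 3 to each outcome with $L=2\cdot9^\ell/\epsilon$, and use the smallest resulting $\eta$. Fix $a$, and choose parameters $(R,J,r,\xi)$ for each critical $t$ with $|t-\mu|\le\eta n$.

Consider the histograms $t$ that share the same $(R,r,\xi)$. We claim that a safe histogram has at most $R$ representations as $t+r+j\xi$ with $0\le j<J(t)$. Let $(t^*,j^*)$ be a representation with the largest $j$. Any other has $t=t^*+(j^*-j)\xi$. This histogram is critical, so property 2 for $t^*$ forces $j^*-j<R$, proving the claim.

By property 3, these histograms have total probability at most $p(\text{safe})/(LR^{2\ell+2})$. For each $R$ there are at most $(3R)^{2\ell}$ pairs $(r,\xi)$. Therefore

$$p\{t\text{ critical}:|t-\mu|\le\eta n\}\le\frac{9^\ell}L\sum_{R\ge1}R^{-2}\,p(\text{safe})\le\epsilon\,p(\text{safe}).$$

Lemma 1 finishes the proof. ∎

### 5.2 ALL OTHER RULES

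*Proof of Theorem 3(b).* Let self-resolvability fail at $(z,a)$, and let $S=\operatorname{supp}z$. Then $S\ne\mathcal U$, since otherwise an adjacent chamber labeled $a$ would supply the required profiles.

Among the cells $Q$ with support $S$, $z\in\overline Q$ and $a\in W(Q)$, choose one of largest dimension. The cell of $z$ qualifies, so $Q$ exists. By the choice of $(z,a)$, we have $W(Q)\ne\{a\}$. Put

$$V=\operatorname{span}Q,\qquad k=|S|-\dim V\le\ell-2,$$

and fix a prior $\pi\in Q$.

We will find a constant $\lambda$ and, for all large $n$, priors $\pi^+,\pi^-$ within total variation distance $\lambda/n$ such that

$$f(\pi^+)\ge4f(\pi^-),\qquad f(\pi^+)=\Omega(n^{-k/2}).\tag{3}$$

This suffices. Choose $\epsilon_0$ so that $e^{\kappa\lambda}=2$. Lemma 2 then gives $\delta_{\epsilon_0}(n)\ge\kappa f(\pi^+)/4$, and $\delta_\epsilon$ is nonincreasing in $\epsilon$.

**A perturbed prior.** Let $P$ be a chamber with $Q\subseteq\overline P$. Fix a prior $\nu\in P$ and set

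$$\pi^P=(1-\lambda/n)\pi+(\lambda/n)\nu.$$

Write the resulting histogram as $T+Y$, where $Y$ counts the votes drawn from $\nu$. Given $Y$, the histogram $T$ is multinomial with prior $\pi$ and $N=n-|Y|$ trials.

By Chebyshev's inequality there is $\beta>0$ such that, for large $\lambda$, the following event has probability at least $0.9$:

$$|Y|\le2\lambda,\qquad g(Y)\ge\beta\lambda\ \text{ for all }g\in\pm H\text{ positive on }P.$$

On this event, for a small constant $\beta'>0$ independent of $\lambda$ and all large $n$,

$$\operatorname{dist}(T,V)\le\beta'\lambda\ \text{ and }\ |T-N\pi|\le n^{2/3}\quad\Longrightarrow\quad T+Y\in P.\tag{4}$$

Indeed, each such $g$ is either positive on $Q$, giving $g(T)=\Omega(n)$, or vanishes on $V$, giving $g(T)\ge-\beta\lambda/2$.

**Case $k=0$.** Here $T\in V$ always. By (4), the label of $P$ wins under $\pi^P$ with probability at least $0.8$ for large $n$. Since $W(Q)$ contains both $a$ and another outcome, two choices of $P$ give $f(\pi^+)\ge0.8$ and $f(\pi^-)\le0.2$. This proves (3).

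**Case $k\ge1$.** Take $\pi^-=\pi$, and take $\pi^+=\pi^P$ for a chamber $P$ labeled $a$.

Any point sufficiently close to $\pi$ lies in a cell whose closure contains $Q$, and hence $z$. Such a cell is either $Q$ or has larger dimension. By maximality, a nearby point $v$ with support $S$ and $a\in W(v)$ must lie in $Q$. Hence

$$f(\pi)\le\Pr_\pi(\mathbf{Hist}(\vec X)\in V)+e^{-\Omega(n)}\le Cn^{-k/2}.$$

For the last bound, represent the histogram by independent Poisson variables with means $n\pi_u$, $u\in S$, conditioned on having sum $n$. Membership in $V$ together with the sum condition determines $k+1$ coordinates from the rest. Each takes its required value with probability $O(n^{-1/2})$, and the conditioning event has probability $\Theta(n^{-1/2})$.

For $f(\pi^+)$, Stirling's formula shows that every value of $T$ within $\sqrt N$ of $N\pi$ has conditional probability $\Omega(N^{-(|S|-1)/2})$. The slice of $V$ with coordinate sum $N$ passes through $N\pi$ and has dimension $|S|-1-k$. Comparing lattice points with volume, $\Omega(\lambda^kN^{(|S|-1-k)/2})$ of these values lie within $\beta'\lambda$ of $V$, provided that $\lambda$ is large and $n$ is large in terms of $\lambda$. By (4),

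$$f(\pi^+)\ge c\lambda^kn^{-k/2},$$

where $c>0$ does not depend on $\lambda$. A sufficiently large $\lambda$ gives (3). ∎

## 6 COMMONLY-USED VOTING RULES

Ballots are now rankings of $m\ge3$ candidates. STV repeatedly eliminates a candidate with the fewest first places among those remaining.

**Proposition 1.** *STV, with any tie-breaking, is a strongly self-resolvable GSR.*

*Proof.* Let $H$ consist of the coordinates and all differences of first-place counts within subsets of candidates. We use the following observation. If $y$ gives weight $3^i$ to one ballot headed by $c_i$, for $i=1,\dots,k$, then STV on $\{c_1,\dots,c_k\}$ eliminates $c_1,c_2,\dots$ in this order without ties. This is because $3+\dots+3^i<3^{i+1}$.

Adding a small multiple of such a $y$ makes any valid elimination order strict. So Definition 1 holds.

Now take a chamber $P$ and a nonzero $z\in\overline P$. Let $D$ be the set of candidates ranked first by some ballot in $\operatorname{supp}z$. Near $z$, every execution eliminates all candidates outside $D$ first. Let $c_1,\dots,c_k$ be the order that $P$ then follows on $D$, ending with its winner.

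For $i<j$, put into $G$ the first-place count of $c_j$ minus that of $c_i$ within $\{c_i,\dots,c_k\}$. The vector $y$ above can be built from ballots in $\operatorname{supp}z$, and it verifies Definition 4. ∎

For a positional scoring rule with $s_1\ge\dots\ge s_m$ and $s_1>s_m$, the set $W(v)$ consists of the top scorers. Indeed, adding the uniform mixture of ballots headed by a top scorer makes it the unique one. Fix a candidate $a$. For nonempty $S\subseteq\mathcal U$, define

$$\operatorname{val}(S)=\max_y\min_{b\ne a}\big(\operatorname{score}_a(y)-\operatorname{score}_b(y)\big),$$

where $y$ ranges over probability vectors on $S$.

**Proposition 2.** *A positional scoring rule is self-resolvable if and only if $\operatorname{val}(S)\ne0$ for all nonempty $S$. In that case it is strongly self-resolvable. The condition holds:*

1. *for plurality;*
2. *for $(s_1^\tau,\dots,s_m^\tau)$ for all but finitely many $\tau>0$, whenever $s_1>\dots>s_m\ge0$, and hence for almost every scoring vector;*
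3. *for $(1,\theta,0)$ if and only if $\theta\notin\{1/2,1\}$.*

*Proof.* If $\operatorname{val}(S)=0$, a maximizing $y$ violates Definition 3. Conversely, suppose no value is zero and $a\in W(z)$. Then $\operatorname{val}(\operatorname{supp}z)>0$. A maximizing $y$ and the forms $\operatorname{score}_a-\operatorname{score}_b$ verify Definition 4. The other candidates are handled by symmetry.

(1) If $S$ contains a ballot headed by $a$, its value is positive. Otherwise it is negative.

(2) Suppose $\operatorname{val}(S)=0$ at exponent $\tau$. By the minimax theorem, some mixture of opponents has expected score at least that of $a$ on every ballot in $S$. For $\tau'>\tau$, apply the increasing, strictly convex function $x\mapsto x^{\tau'/\tau}$.

All these inequalities become strict. If the mixture is a single opponent, this holds because the scores are distinct. Otherwise it follows from Jensen's inequality. So $\operatorname{val}(S)<0$ at every $\tau'>\tau$, and each $S$ excludes at most one exponent. The almost-everywhere statement follows by using polar coordinates for $(\ln s_i)_i$.

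(3) For $\theta=1$, the set $\{abc\}$ has value zero. The case $\theta=0$ is (1). Let $0<\theta<1$. If some ballot in $S$ ranks $a$ first, the value is positive. Otherwise, if $S$ contains both $bac$ and $cab$, the value is $\theta-1/2$, as uniform mixtures of these two ballots and of the two opponents show. In the remaining case, one opponent is above $a$ on every ballot, and the value is negative. ∎

The final two propositions are proved directly and do not rely on Definition 1. Candidates not displayed are appended to each ballot in a fixed order.

**Proposition 3.** *For Borda and for every Condorcet-consistent rule, for all $\epsilon\ge0$ and odd $n$,*

$$\delta_\epsilon(n)\ge2^{-(n-1)}\binom{n-1}{(n-1)/2}.$$

*For Borda and Copeland with fixed-order tie-breaking, $\delta_0(n)=O(n^{-1/2})$.*

*Proof.* Use the uniform prior on $\{abc,cba\}$. If voter $i$ casts $abc$, then $b$ never wins. If she casts $bac$ and the others split evenly, then $b$ is both the Condorcet winner and the unique Borda winner. This gives the lower bound.

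For the upper bound, let $T$ be the histogram of the other votes. Voter $i$ matters only if $|h(T)|\le m$ for some Borda score difference or pairwise margin $h$. Such a form satisfies $1\le|h(\mathbf 1_u)|\le m$ for every ballot. Under any prior, one vote's contribution therefore has either absolute mean at least $1/2$ or variance at least $3/4$. Chebyshev's inequality in the first case, and the Berry–Esseen theorem in the second, give $\Pr(|h(T)|\le m)=O(n^{-1/2})$ uniformly. ∎

**Proposition 4.** *For fixed $\epsilon$, we have $\delta_\epsilon(n)\ge1-e^{-\Omega(n)}$ for $k$-approval with $2\le k<m$. The same holds for maximin, ranked pairs, Schulze and Kemeny when $m\ge4$.*

*Proof.* For $k$-approval, let the other voters rank $a,b$ on top and the rest uniformly. With probability $1-e^{-\Omega(n)}$, these two tie far ahead of everyone else. Voter $i$ then elects either one by ranking it first and the other last.

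For the other rules, give $bcda,\ dabc,\ acdb,\ cabd$ probabilities $0.3,\ 0.3,\ 0.2,\ 0.2$. Write $w$ for pairwise margins. Each of these ballots satisfies

$$w(b,c)=w(d,a),\qquad w(a,c)+w(b,d)=0.$$

With probability $1-e^{-\Omega(n)}$, the margins around the cycle $a\to b\to c\to d\to a$ are within $0.01n$ of $0.4n,\ 0.2n,\ 0.4n,\ 0.2n$, and the two diagonals are within $0.01n$ of zero. If voter $i$ casts $abcd$, then $w(b,c)=w(d,a)+2$, and $a$ wins under each rule:

- *Maximin:* $a$ has the smallest worst defeat.
- *Ranked pairs:* the edges $a\to b$, $c\to d$ and $b\to c$ are locked before $d\to a$ and the diagonals.
- *Schulze:* $a$ reaches everyone with strength at least $w(b,c)$, while paths into $a$ have strength at most $w(d,a)$.
- *Kemeny:* the ranking $abcd$ reverses majority edges of total weight at most $0.23n$, and every other ranking except $cdab$ reverses at least $0.38n$. The ranking $cdab$ reverses $w(a,c)+w(a,d)+w(b,c)+w(b,d)=4$ more than $abcd$.

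By symmetry, $c$ wins if she casts $cdab$. ∎

## 7 SUMMARY AND FUTURE WORK

Self-resolvability characterizes the GSRs whose leakage is negligible for every $\epsilon>0$ under all i.i.d. priors. It separates plurality and STV from Borda and the Condorcet rules, and a generic head start always restores it.

Our proof of Theorem 3 does not determine the best $c_\epsilon$ in part (a) or the exact polynomial rate in part (b). Other open questions are how the constants grow with the number of candidates, and whether every neutral rule has a neutral repair.
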